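# Coalition Regret in Multi-Agent Neural Architecture Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural architecture search can be posed as a repeated game in which $N$ agents each pick one of $K$ operations and all observe a single adversarial loss. The MANAS algorithm guarantees regret $O(\sqrt{TK\log K})$ per agent over $T$ rounds, but only against changes made by one agent alone. We strengthen the benchmark to all joint changes by at most $r$ agents, with no assumption on the losses beyond boundedness. For every fixed $r\ge2$ we prove that the minimax regret is $\widetilde O(\sqrt{K^rN^{r-2}T})$, and that this is tight up to logarithms once $T\ge(KN)^r\log^2N$. For pairs the rate is $\widetilde\Theta(K\sqrt T)$ for all $T\ge K^2$, so the number of agents enters only through logarithms. For triples this is impossible. Finally, we determine the trade-off between individual and coalition regret at long horizons. Our upper bounds are information-theoretic and do not provide an efficient algorithm.

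## 1 Introduction

The value of an operation in a neural network depends on the operations around it. Two replacements may each raise the validation loss when made separately and lower it when made together. A search procedure that only tests single replacements can miss such improvements indefinitely.

Lopes et al. [1] assign one agent to each edge of the network and let every agent run EXP3 [2] on the common loss. Their guarantee for general losses [1, Theorem 2] bounds the sum of the agents' individual regrets by $O(N\sqrt{TK\log K})$, each agent treating the others as part of its environment. Little can be gained in that rate. The INF algorithm [3] removes the logarithm, and $N\sqrt{KT}$ is necessary even for additive losses [4, 5, 6]. There is much more room in the benchmark: against changes by two agents, MANAS can have linear regret (Section 4).

There are about $(KN)^r$ ways to change $r$ operations, and standard methods for competing with all of them give regret $\widetilde O(\sqrt{K^rN^rT})$. We show that the optimal rate is smaller by a factor $N$.

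Our contributions are: (1) an upper bound of $\widetilde O(\sqrt{K^rN^{r-2}T})$ against all coalitions of at most $r$ agents, for arbitrary adaptive losses; (2) a matching lower bound, which shows that two is the largest coalition size admitting $\sqrt T$ regret with polylogarithmic dependence on $N$; and (3) the optimal trade-off, up to logarithms, between this guarantee and the individual one.

## 2 Related work

Multi-task bandits are the closest setting to that of [1]. Their minimax regret is known up to logarithms, including against adaptive adversaries [4, 5, 6]. That literature assumes that the loss is a sum over agents, so the gain of a coalition is just the sum of its members' gains. We allow arbitrary interactions.

Our benchmark is an instance of $\Phi$-regret [7], and we use the standard device of playing a fixed point of a mixture of deviations [7, 8, 9]. Bowling and Zinkevich [10] study regret against local moves, with the losses of neighbouring actions observed. Their product-graph theorem treats single-coordinate moves, and they point out that ignoring simultaneous changes can hurt. Stability against small coalitions also appears in offline form, as $k$-optimality [11] and in equilibrium computation [12]. We know of no earlier bandit bound for our benchmark that improves on the generic $\widetilde O(\sqrt{K^rN^rT})$.

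Several tools are borrowed. The passage to a Bayesian problem and the information argument follow [13, 14]. The use of posterior martingales to control unlikely comparators is close to [15]. The description of the stationary distribution is that of Brown and Diaconis [16], and our exchange argument is in the spirit of switchings for random graphs [17]. The new steps are the coverage estimate in Appendix B and the pruning argument in Appendix C.1.

## 3 Preliminary: Multi-Agent Search

An architecture is a vector $a\in[K]^N$. In round $t$, an adversary who has seen $a_1,\dots,a_{t-1}$ chooses $\mathcal L_t:[K]^N\to[0,1]$. The agents then draw $a_t$ and observe only $\mathcal L_t(a_t)$. They share a random seed that is hidden from the adversary. Since they also see the same loss, they can execute any joint strategy without exchanging messages.

A *pattern* $\phi$ assigns operations to a nonempty set of $|\phi|$ agents, which it *covers*. Two patterns *meet* if they cover a common agent. We write $\phi a$ for $a$ overwritten by $\phi$, and $\phi p$ for the law of $\phi a$ when $a\sim p$. The regret against $\phi$ is
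$$R_T(\phi)=\sum_{t=1}^T\big(\mathcal L_t(a_t)-\mathcal L_t(\phi a_t)\big).$$
The argument of [1] gives $\mathbb ER_T(\phi)\le2\sqrt{TK\log K}$ whenever $|\phi|=1$.

Throughout, $r\ge2$ is fixed, $N\ge r$ and $K,T\ge2$. Constants $c,C>0$ depend only on $r$. We put $\iota=\log(KNT)$, and a tilde hides powers of $\iota$.

## 4 Online Multi-Agent Learning against Coalitions

**Worst-case coalition regret.** For a strategy $\pi$, taking the supremum over adversaries $\nu$, define
$$\mathcal R_r(\pi)=\sup_\nu\ \mathbb E\max_{|\phi|\le r}R_T(\phi),\qquad \mathcal R_r^\star=\inf_\pi\mathcal R_r(\pi).$$
The individual regret $\mathcal R_1(\pi)$ is defined in the same way. Both the coalition and its operations are chosen in hindsight.

**Independent sampling fails.** Suppose that the agents sample independently given the history, as in both algorithms of [1]. In each round, one of the choices $(1,1)$ and $(2,2)$ of the first two agents has probability at most $1/4$. Give loss $0$ to architectures containing that choice and loss $1$ to all others. The agents lose at least $3T/4$ in expectation, while the two patterns lose $T/2$ on average. Hence $\mathcal R_2(\pi)\ge T/4$.

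**Correlated sampling.** Let $\Phi$ be the set of patterns of size at most $r$.

> **Algorithm 1: Sampling by patterns.** For $t=1,\dots,T$:
> 1. Choose a distribution $w_t$ with full support on $\Phi$.
> 2. Draw patterns independently from $w_t$ until every agent is covered.
> 3. Each agent plays the operation given by the first pattern that covers it.
> 4. Observe the loss.

Let $p(w)$ be the resulting law of the architecture. Conditioning on the first pattern shows that $p=p(w)$ satisfies
$$p=\sum_{\phi\in\Phi}w(\phi)\,\phi p.\tag{1}$$
In particular $\phi p\le p/w(\phi)$. Exponential weights with importance sampling then gives the generic rate $\widetilde O(\sqrt{|\Phi|T})$.

## 5 Adversarial Guarantees

### 5.1 The optimal rate

**Posterior weights.** By the minimax theorem, it suffices to do well against each known distribution over adversaries. We then take $w_t$ to be essentially the posterior law of the pattern that will be best in hindsight (Appendix A).

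**Credit assignment.** A pattern can be evaluated without ever being drawn, because two other patterns can each supply a part of it. Those patterns also overwrite other agents, and with an arbitrary loss one wrong operation makes the observation useless. We show that when there are enough suppliers, their side effects look like operations that would have been played anyway (Appendix B). We also show that the best pattern rarely lacks both suppliers and weight of its own. The result, Theorem 1 in Appendix C.1, is
$$\mathcal R_r^\star\le C\,\iota^9\sqrt{K^rN^{r-2}T}.$$

### 5.2 Limits

**Lower bound.** Theorem 2 in Appendix C.2 gives
$$\mathcal R_r^\star\ge c\max_{r\le n\le N}\min\Big\{\sqrt{K^rn^{r-2}T},\ \frac{T}{n\log n}\Big\}.$$
Taking $n=N$ matches the upper bound when $T\ge(KN)^r\log^2N$. For $r=2$, taking $n=2$ matches it for all $T\ge K^2$. For $r\ge3$, $K=2$ and $N=\lceil T^{1/r}\rceil$, the regret is $\Omega(T^{1-1/r}/\log T)$.

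**Keeping the individual rate.** Theorem 3 in Appendix C.3 treats long horizons. If the individual regret is held to a level $\rho$ between $\sqrt{KT}$ and $c\sqrt{K^rN^{r-2}T}$, then, up to logarithms in both quantities, the best coalition regret is $K^rN^{r-1}T/\rho$. So one can keep the individual rate of MANAS up to logarithms and still have $\sqrt T$ coalition regret. For pairs, removing the polynomial dependence on $N$ requires the individual regret to rise to order $K\sqrt T$.

## 6 Discussion

**Competing with the best architecture.** Suppose that the losses are sums over the blocks of a fixed but unknown partition of the agents into pairs. The regret against any fixed architecture is then a sum of $N/2$ terms $R_T(\phi)$ with $|\phi|=2$. Theorem 1 therefore gives regret $\widetilde O(NK\sqrt T)$ against the best of all $K^N$ architectures. For large $T$ this order is necessary even when the pairs are known [4, 6]. A linear bandit on all pair features gives $\widetilde O(N^{3/2}K\sqrt T)$ [18].

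**What remains open.** Our strategies are optimal strategies of a very large finite game, and we do not know how to implement them in polynomial time. For $r\ge3$ and $T\ll(KN)^r$ our bounds do not match. We have not optimised the powers of $\iota$.

## 7 Conclusions

We extended the guarantee of MANAS from single agents to coalitions and found the minimax rate. One shared loss per round suffices to compete with every pair of agents at essentially the cost of competing with a single pair. At long horizons, each further coalition member costs a factor $\sqrt{KN}$.

## A Reducing the Regret to Coverage

Put $\varepsilon=1/(T|\Phi|)$ and $J=\lceil\log_2 4T\rceil$. Write $\langle p,g\rangle=\sum_ap(a)g(a)$ and $\|g\|_p^2=\langle p,g^2\rangle$. For $p=p(w)$, let $V(\phi,w)$ be the least $V\ge0$ such that
$$\langle\phi p,g\rangle\le V\|g\|_p+1/T\qquad\text{for all }g:[K]^N\to[0,1].$$
This measures how hard it is to evaluate $\phi p$ using samples from $p$.

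Fix offsets $b_\phi\ge0$ and consider the game with payoff $\max_{\phi\in\Phi}(R_T(\phi)-b_\phi)$. Rounding the losses down to multiples of $1/T$ changes the payoff by at most $1$ and makes the game finite. By the minimax theorem, it suffices to bound the expected payoff of some strategy against each known prior over deterministic adversaries $\nu$. Fix such a prior.

Let $\hat\phi$ be the first pattern attaining the maximum after round $T$. Let $\phi^*=\hat\phi$, except that with probability $1/T$, independently of everything else, $\phi^*$ is uniform on $\Phi$. Then
$$\mathbb ER_T(\hat\phi)\le\mathbb ER_T(\phi^*)+2.$$
Moreover, every value of $\phi^*$ has probability at least $\varepsilon$ given $\nu$ and the entire play. Let $\mathcal F_t$ be the observed history before round $t$.

**Lemma 1.** *There is a strategy that draws $a_t$ from $p_t=p(w_t)$, where $w_t(\phi)=\mathbb P(\phi^*=\phi\mid\mathcal F_t)$ is computed under that same strategy.*

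*Proof.* A strategy $\pi$ assigns a distribution on $[K]^N$ to each history $H$ consistent with the support of the prior. Draw $\nu$ from the prior conditioned on consistency with $H$, continue from $H$ using $\pi$, and let $w^\pi(H)$ be the law of $\phi^*$. This is polynomial in $\pi$, has entries at least $\varepsilon$, and is the posterior whenever $H$ has positive probability.

On $\{w\ge\varepsilon\}$, the map $p(w)$ is a uniform limit of polynomials, since $k$ draws leave some agent uncovered with probability at most $N(1-\varepsilon)^k$. Brouwer's theorem gives a fixed point of $\pi\mapsto(p(w^\pi(H)))_H$. ∎

We use this strategy from now on, and put $V^*=\max_{t\le T}V(\phi^*,w_t)$.

**Lemma 2.** $\displaystyle \mathbb ER_T(\phi^*)\le C\iota^{3/2}\sqrt T\,\Big(1+\sup_{x>0}x\,\mathbb P(V^*>x)\Big).$

*Proof.* Define
$$g_t=\big|\mathbb E[\mathcal L_t\mid\mathcal F_t,\phi^*]-\mathbb E[\mathcal L_t\mid\mathcal F_t]\big|,\qquad d_t=\|g_t\|_{p_t}.$$
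We first show that, for every $t_0$,
$$\mathbb E\Big[\sum_{t\ge t_0}d_t^2\ \Big|\ \mathcal F_{t_0},\phi^*\Big]\le4\log(1/\varepsilon).\tag{2}$$

Fix $\phi$ and condition on $\mathcal F_t$. Let $P$ be the law of $(a_t,\mathcal L_t(a_t))$, and let $Q$ be its law given also $\phi^*=\phi$. Let $Q'$ be its law when $\nu$ is drawn given $\phi^*=\phi$ but $a_t\sim p_t$ is drawn independently of $\nu$.

The distance $\mathrm{Hel}(P,Q)=\|\sqrt P-\sqrt Q\|_2$ satisfies $\mathrm{TV}^2\le\mathrm{Hel}^2\le\mathrm{KL}$. Since $P$ and $Q'$ have the same action marginal $p_t$, on $\{\phi^*=\phi\}$ we have
$$d_t^2\le\mathrm{Hel}^2(P,Q')\le2\,\mathrm{KL}(Q\|P)+2\,\mathrm{KL}(Q\|Q').$$
Put $w_t'=\mathbb P(\phi^*=\phi\mid\nu,\mathcal F_t)$. By Bayes' rule, the first divergence is the mean of $\log(w_{t+1}(\phi)/w_t(\phi))$ given $\mathcal F_t$ and $\phi^*=\phi$. By data processing from $(\nu,a_t)$ and Bayes' rule, the second is at most the corresponding mean of $\log(w'_{t+1}/w'_t)$. Each sum telescopes to at most $\log(1/\varepsilon)$, which proves (2).

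For each $\phi$, the difference $R_T(\phi)-\sum_t\langle p_t-\phi p_t,\mathcal L_t\rangle$ is a sum of martingale increments, each confined to an interval of length $2$. The expected maximum over $\phi$ is thus at most $\sqrt{2T\log|\Phi|}$. By (1),
$$\mathbb E\big\langle p_t-\phi^*p_t,\ \mathbb E[\mathcal L_t\mid\mathcal F_t]\big\rangle=0.$$
Writing $V_t=V(\phi^*,w_t)$, we obtain
$$\mathbb E\langle p_t-\phi^*p_t,\mathcal L_t\rangle\le\mathbb E\langle p_t+\phi^*p_t,g_t\rangle\le\mathbb E[(1+V_t)d_t]+1/T.$$

Now $V_t\le1+\sum_{j\ge0}2^j\mathbf 1\{V_t>2^j\}$. Apply Cauchy–Schwarz and (2) from the first round in which $V_t>2^j$. This gives
$$\mathbb E\sum_t(1+V_t)d_t\le2\sqrt{T\log(1/\varepsilon)}\,\Big(2+\sum_{j\ge0}2^j\,\mathbb P(V^*>2^j)\Big).$$
Lemma 3 below gives $V^*\le\sqrt{(J+1)/\varepsilon}$, so only $O(\iota)$ terms are nonzero. ∎

## B Coverage of the Sampling Distribution

In this appendix $w\ge\varepsilon$ is a fixed distribution on $\Phi$, and $\|g\|=\|g\|_{p(w)}$. Let $W(\phi)$ be the total weight of the patterns that meet $\phi$, and $W(i)$ that of the patterns that cover agent $i$. All these numbers lie in $[\varepsilon,1]$.

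### B.1 A Poisson representation

Let $\omega$ be a Poisson process on $\Phi\times(0,\infty)$ with intensity $\mu=w\otimes ds$. A point consists of a pattern and a time. Let $a=a(\omega)$ give each agent the operation of the earliest point covering it. Then $a\sim p(w)$. Let $\tau_\phi$ be the time of the first point meeting $\phi$. The variable $\xi_\phi=W(\phi)\tau_\phi$ is standard exponential.

We use two known facts.

- **Mecke's formula** [20, (2.5)]. For $F\ge0$,
$$\mathbb E\sum_{z\in\omega}F(\omega,z)=\int\mathbb EF(\omega+z,z)\,d\mu(z).$$
- **Wu's inequality** [19, Proposition 3.1; 20, Corollary 3.3]. Put $D_zF=F(\omega+z)-F(\omega)$. If $|D_zF|\le\zeta$ and $\int(D_zF)^2d\mu\le\zeta$ always hold, then for $x>0$,
$$\mathbb P(F\le\mathbb EF-x)\le\exp\Big(-\frac{x}{2\zeta}\log(1+x)\Big).$$

**Lemma 3.** *For every event $E$ and every $g\ge0$,*
$$\mathbb E[g(\phi a);E]\le\|g\|\sqrt{\mathbb E[1/\tau_\phi;E]/w(\phi)}.\tag{3}$$
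*Consequently $V(\phi,w)^2\le(J+1)W(\phi)/w(\phi)$.*

*Proof.* Adding a point $(\phi,s)$ with $s<\tau_\phi$ changes $a$ to $\phi a$. Apply Mecke's formula on the event that the first point meeting $\phi$ carries $\phi$ itself. This gives $\|g\|^2\ge w(\phi)\mathbb E[\tau_\phi g(\phi a)^2]$, and Cauchy–Schwarz yields (3). For $E=\{\xi_\phi\ge2^{-J}\}$ we have $\mathbb P(E^c)\le1/(4T)$ and $\mathbb E[1/\tau_\phi;E]\le(J+1)W(\phi)$. ∎

### B.2 Supplying one part of a pattern

We view the patterns of size $r$ as the edges of a bipartite graph. Left nodes are patterns of size $r-1$ and right nodes are patterns of size $1$, with separate copies on the two sides if $r=2$. The right endpoint of an edge is its restriction to its highest-numbered agent. Its left endpoint is the remainder. We write $uv$ for the edge with endpoints $u$ and $v$, in either order.

Set
$$\eta=\frac{\varepsilon}{32T^2(J+1)^4},\qquad n=2\Big\lceil\log_{3/2}\frac{2^{J+1}}{\varepsilon}\Big\rceil+2,\qquad\delta=\frac1n,$$
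$$q=\lceil C_1\iota^2\rceil,\qquad\Lambda=C_2\iota^8,\qquad\beta=\frac{4}{\Lambda\delta},\qquad\eta_0=\frac{\eta}{16q}.$$
Here $C_1$ and then $C_2$ are chosen sufficiently large in terms of $r$. Both $n$ and $\log(1/\eta)$ are $O(\iota)$, and $\beta=O(\iota^{-7}/C_2)$.

Fix $\theta\in(0,1]$ and put $D=(KN)^{r-2}$. Let $\theta_v=\theta$ for right nodes and $\theta_v=\theta/D$ for left nodes. Put $h=\theta^2/(D\Lambda)$, so that $\theta_u\theta_v=h\Lambda$ on every edge.

Let $\mathcal M=\{1,\frac12,\dots,2^{-J}\}$. For an edge set $G$, a node $v$ and $m\in\mathcal M$, say that $(v,m)$ is *supplied* if
$$\sum_{u:\,uv\in G}\min\big\{w(uv),\ h(W(v)+mW(u))\big\}\ \ge\ \theta_vW(v).\tag{4}$$
The cap in (4) limits how much of the supply can come from one edge. Call $G$ *stable* if $(v,1)$ is supplied for every endpoint $v$ of an edge of $G$.

The next lemma says that a few diffuse extra points barely change the law of $\omega$.

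**Lemma 4.** *Let $Y_1,\dots,Y_{qn}$ be random points, each possibly absent, that are jointly independent of $\omega$. Suppose that each has $\mu$-density at most $\beta$ given its predecessors. Then for $0\le F\le1$,*
$$\tfrac12\mathbb EF(\omega)-\eta_0\le\mathbb EF\Big(\omega+\sum_jY_j\Big)\le2\,\mathbb EF(\omega)+\eta_0.$$

*Proof.* Consider one point $Y$ with sub-probability density $f\le\beta$. Mecke's formula gives $\mathbb EF(\omega+Y)=\mathbb E[F(\omega)(1+Z)]$, where $Z=\sum_{z\in\omega}f(z)-\int f\,d\mu$. For $|\lambda|\beta\le1$,
$$\log\mathbb Ee^{\lambda Z}=\int(e^{\lambda f}-1-\lambda f)\,d\mu\le\lambda^2\beta.$$
Take $\gamma=1/(2qn)$ and $\lambda=\gamma/(2\beta)\ge1$. Since $x_+\le e^{\lambda x}$,
$$|\mathbb EF(\omega+Y)-\mathbb EF(\omega)|\le\gamma\,\mathbb EF(\omega)+\mathbb E(|Z|-\gamma)_+\le\gamma\,\mathbb EF(\omega)+2e^{-\gamma^2/(4\beta)}.$$
Remove the points from last to first, conditioning each time on the predecessors. The factors $(1\pm\gamma)^{qn}$ lie in $[1/2,2]$. The total additive error is at most $4qn\exp(-1/(16q^2n^2\beta))\le\eta_0$. ∎

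**Lemma 5.** *Let $G$ be stable and let $(v,m)$ be supplied. Let $u\in\Phi$ not meet $v$, and let $m'\in[0,1]$. For all $f:[K]^N\to[0,1]$,*
$$\mathbb E[f(va);\ \xi_v\ge m,\ \xi_u\ge m']\le\frac{16q}{\theta_vm}\,\mathbb E[f(a);\ \xi_u\ge m']+\eta.$$

*Proof.* We take a random walk from $v$ and compare adding its even edges to $\omega$ with adding its odd edges. The even edges are diffuse. For a suitable walk, the two resulting architectures differ exactly by overwriting $v$.

*Step 1: the walk.* Put $v_0=v$ and $x=m/W(v)$. Choose a neighbour $v_1$ in $G$ with probability proportional to its term in (4) for $(v,m)$. For $k\ge1$, choose $v_{k+1}$ in the same way using $(v_k,1)$. With $U_0,U_1,\dots$ independent and uniform on $[1/2,1]$, set
$$s_1=U_0x,\qquad s_{k+1}=s_k+U_k\delta/W(v_k),\qquad X_k=(v_{k-1}v_k,\ s_k).$$
Let $\mathcal H_k=\sigma(X_1,\dots,X_k)$. By (4), $X_1$ has $\mu$-density at most $2/(\theta_vm)$. We claim that
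$$\text{given }\mathcal H_k,\ \text{the point }X_{k+2}\text{ has }\mu\text{-density at most }\beta\qquad(k\ge0).\tag{5}$$

Since the graph is bipartite, the pattern $e$ of $X_{k+2}$ determines $v_{k+1}$. Bound the first transition using the cap in (4), and the second using $w(e)$. For $k\ge1$, the probability of $e$ is then at most
$$\frac{h(W(v_k)+W(v_{k+1}))}{\theta_{v_k}W(v_k)}\cdot\frac{w(e)}{\theta_{v_{k+1}}W(v_{k+1})}=\frac{w(e)}\Lambda\Big(\frac1{W(v_k)}+\frac1{W(v_{k+1})}\Big).$$
Given $e$, the time $s_{k+2}$ contains two independent uniform increments. Its density is therefore at most $(2/\delta)\min\{W(v_k),W(v_{k+1})\}$. The product of the two bounds is at most $\beta w(e)$.

For $k=0$, the two bounds are $(w(e)/\Lambda)(x+1/W(v_1))$ and $2\min\{1/x,W(v_1)/\delta\}$. Their product is again at most $\beta w(e)$, proving (5).

Let $\ell\ge1$ be the first index at which $v_\ell$ is a right node and $s_\ell W(v_\ell)\ge\delta$. At any right node with $1\le k<\ell$ we have $s_{k+1}\ge\frac32s_k$. Since $s_1\ge2^{-J-1}$ and $W\ge\varepsilon$, it follows that $\ell\le n$. Let $\mathsf{Ev}$ and $\mathsf{Od}$ consist of the points $X_k$, $k\le\ell$, with even and odd index respectively.

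*Step 2: two regions.* For $k\ge1$, let $A_k$ and $B_k$ be the sets of points that meet $v_k$ and have times in
$$[s_k,\ s_k+\delta/W(v_k)]\qquad\text{and}\qquad[s_k-\delta/W(v_k),\ s_k)$$
respectively. Both are determined by $\mathcal H_k$. Put $A=\bigcup_{1\le k<\ell}A_k$ and $B=B_\ell$. Then $\mu(B)=\delta$ and $\mu(A\cup B)\le1$.

Suppose that a fixed point $z=(\psi,s)$ lies in $A_k\cup B_k$. Then $X_{k+1}$ covers some agent $i$ of $\psi$ at a time within $2\delta/W(i)$ of $s$. Such points have total measure at most $4r\delta$. By (5),
$$\mathbb P(z\in A_k\cup B_k\mid\mathcal H_{k-1})\le4r\delta\beta,\qquad\mathbb P(z\in A\cup B)\le4r\beta.\tag{6}$$
Integrate the first bound over $z\in\bigcup_{j<k}A_j$, which is determined by $\mathcal H_{k-1}$, and sum over $k\le n$. This gives $\mathbb E\mu(A\cap B)\le4r\beta$.

Call the walk *clear* if none of $X_1,\dots,X_\ell$ meets $u$ before time $m'/W(u)$. By (5), each $X_k$ with $k\ge2$ does so with probability at most $\beta$. If $X_1$ does, then $v_1$ meets $u$. In that case $X_2$ covers an agent $i$ of $u$ by time $m'/W(u)+\delta/W(i)$, and such points have measure at most $2r$. So the walk is clear except with probability at most $(n+2r)\beta$.

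Say that the walk *fits* $\omega$ if it is clear, $\omega$ has no point in $A$, and $\omega$ has a point in $B$.

*Step 3: exchanging even and odd points.* Suppose that the walk fits $\omega$, and that $\xi_v\ge m$ and $\xi_u\ge m'$ hold in $\omega+\mathsf{Ev}$. Then $\xi_u\ge m'$ also holds in $\omega+\mathsf{Od}$, whose first point meeting $v$ is almost surely $X_1$. We claim that
$$a(\omega+\mathsf{Od})=v\,a(\omega+\mathsf{Ev}).$$
The agents of $v$ are set by $X_1$. For any other agent $i$, let $k\in[1,\ell]$ be the least index such that $v_k$ covers $i$.

- If there is no such index, neither $\mathsf{Ev}$ nor $\mathsf{Od}$ covers $i$.
- If $k<\ell$, the earliest points covering $i$ in the two sets are $X_k$ and $X_{k+1}$, in some order. They give $i$ the same operation, and $\omega$ has no point covering $i$ between their times.
- If $k=\ell$, then $i$ is the only agent of $v_\ell$. The point of $\omega$ in $B$ covers $i$ before any added point does.

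This proves the claim.

Let $F(\omega)=f(va(\omega))\mathbf 1\{\xi_v\ge m,\xi_u\ge m'\}$, and let
$$F'(\omega,z)=f(a(\omega))\,\mathbf 1\{\xi_u\ge m'\}\,\mathbf 1\{z\text{ is the first point of }\omega\text{ meeting }v\}.$$
Apply the claim, then Lemma 4 to $X_3,X_5,\dots$ given $X_1$, and then Mecke's formula:
$$\begin{aligned}\mathbb E[F(\omega+\mathsf{Ev});\text{ the walk fits }\omega]&\le\mathbb EF'(\omega+\mathsf{Od},X_1)\\&\le2\,\mathbb EF'(\omega+X_1,X_1)+\eta_0\\&\le\frac4{\theta_vm}\,\mathbb E[f(a);\xi_u\ge m']+\eta_0.\end{aligned}\tag{7}$$
Lemma 4 applies by (5), since discarding the points beyond $\ell$ only lowers their densities.

*Step 4: among many walks, one fits.* Let $\Gamma(\omega)$ be the probability over the walk that it fits $\omega$. By Step 2,
$$\mathbb E\Gamma=\mathbb E\big[\mathbf 1_{\rm clear}\,e^{-\mu(A)}(1-e^{-\mu(B\setminus A)})\big]\ge\frac{\delta-\delta(n+2r)\beta-4r\beta}{2e}\ge\frac\delta{12}.$$
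Also $|D_z\Gamma|\le\mathbb P(z\in A\cup B)$. By (6) and $\mu(A\cup B)\le1$, Wu's inequality applies with $\zeta=4r\beta$. It gives
$$\mathbb P(\Gamma<\delta/24)\le e^{-c\delta^2/\beta}\le\eta/12.$$

Take $q$ independent walks and put $q'=\lceil\log_2(12/\eta)\rceil$. For large $C_1$ we have $q\delta/24\ge8q'$. If $\Gamma(\omega)\ge\delta/24$, Chernoff's bound shows that at least $3q'$ walks fit $\omega$, except with probability at most $\eta/12$.

Call a walk *spoiled* if its region $A$ contains an even point of another walk. Join each spoiled walk to one walk that spoils it. Each component of this graph has at most one cycle, so the graph is 3-colourable. Hence, if $3q'$ walks are spoiled, some set of $q'$ walks is spoiled entirely from outside that set.

For a fixed set, condition on the outside walks, which have at most $qn$ even points. By (6), independence and a union bound over sets, the probability that $3q'$ walks are spoiled is at most
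$$\binom q{q'}(4r\beta qn)^{q'}\le2^{-q'}\le\eta/12.$$
Put $\omega^+=\omega+\sum_{j\le q}\mathsf{Ev}^j$. Except with probability at most $\eta/4$, some walk $j$ fits $\omega$ and is unspoiled, and therefore fits $\omega^+-\mathsf{Ev}^j$.

*Step 5: conclusion.* We apply Lemma 4, then Step 4 with symmetry, and then Lemma 4 given the first walk:
$$\begin{aligned}\mathbb EF(\omega)&\le2\,\mathbb EF(\omega^+)+2\eta_0\\&\le2q\,\mathbb E[F(\omega^+);\text{ walk 1 fits }\omega^+-\mathsf{Ev}^1]+\eta/2+2\eta_0\\&\le4q\,\mathbb E[F(\omega+\mathsf{Ev});\text{ the walk fits }\omega]+\eta/2+(2q+2)\eta_0.\end{aligned}$$
Now use (7) and $(6q+2)\eta_0\le\eta/2$. ∎

### B.3 Combining the two parts

For an edge $uv$, let $\kappa(uv)$ be the total weight of the patterns that meet both $u$ and $v$.

**Lemma 6.** *Let $G$ be stable. Then $V(\phi,w)\le C\iota^2/\sqrt h$ in each of the following cases.*

*(a) $w(\phi)\ge hW(\phi)$.*

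*(b) $\phi\in G$ and $w(\phi)\ge h\kappa(\phi)$. In addition, for both ways of writing $\phi=uv$ and every $m\in\mathcal M$, either $(v,m)$ is supplied or $w(\phi)\ge h(W(v)+mW(u))$.*

*Proof.* Case (a) follows from Lemma 3. In case (b) we may assume $h\ge\varepsilon$, since otherwise (a) holds. Fix $g$ with values in $[0,1]$. We split $\mathbb Eg(\phi a)$ according to $\tau_u$ and $\tau_v$.

The event $\min\{\xi_u,\xi_v\}<2^{-J}$ contributes at most $1/(2T)$. Discard it.

The event $\tau_u=\tau_v$ has probability $\kappa(\phi)/W(\phi)$ and is independent of $\tau_\phi$. On its remaining part we have $\xi_\phi\ge2^{-J}$. By (3), it contributes at most $\|g\|\sqrt{(J+1)/h}$.

For $m,m'\in\mathcal M$, let $E_{m,m'}$ be the event that $\tau_u\ne\tau_v$ and that $\xi_v,\xi_u$ round down in $\mathcal M$ to $m,m'$ respectively. We have
$$\mathbb P(E_{m,m'})\le4mm'.$$
Indeed, if $m,m'<1$, the event requires two distinct points in regions of measure $2m$ and $2m'$. If only one of $m,m'$ is below $1$, use the corresponding region alone. If both equal $1$, the bound is trivial.

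If $(v,m)$ is not supplied, then
$$\mathbb E[1/\tau_\phi;E_{m,m'}]\le4mm'\Big(\frac{W(v)}m+\frac{W(u)}{m'}\Big)\le4(W(v)+mW(u))\le\frac{4w(\phi)}h.$$
By (3), the contribution of $E_{m,m'}$ is at most $2\|g\|/\sqrt h$. The same holds if $(u,m')$ is not supplied.

If both are supplied, apply Lemma 5 to $v$ with $f(a)=g(ua)^2$. Then apply it to $u$ with $f=g^2$ and the second threshold set to $0$. Since $\Lambda\ge(16q)^2$ and $16q/\theta_v\le1/h\le1/\varepsilon$, we get
$$\mathbb E[g(\phi a)^2;E_{m,m'}]\le\frac{\|g\|^2}{hmm'}+\frac{2\eta}{\varepsilon m}.$$
By Cauchy–Schwarz, the contribution is at most
$$\frac{2\|g\|}{\sqrt h}+\sqrt{\frac{8\eta}\varepsilon}=\frac{2\|g\|}{\sqrt h}+\frac1{2T(J+1)^2}.$$
Summing over the $(J+1)^2$ pairs $(m,m')$ completes the proof. ∎

## C Theoretical Guarantees

### C.1 Upper bound

**Theorem 1.** *For all $N\ge r\ge2$ and $K,T\ge2$, there is a strategy such that, against every adaptive adversary with losses in $[0,1]$,*
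$$\mathbb E\max_{|\phi|\le r}R_T(\phi)\le C\log^9(KNT)\sqrt{K^rN^{r-2}T}.$$

*Proof.* Use Appendix A with zero offsets. The quantities $w_t$, $W_t$ and $\kappa_t$ are linear in the posterior, so they are martingales. For a stopping time $t_0$ and a nonnegative martingale $Y_t$,
$$\mathbb P\big(\phi^*=\phi,\ w_t(\phi)<Y_t\text{ for some }t\in[t_0,T]\big)\le\mathbb E\big[\min\{w_{t_0}(\phi),Y_{t_0}\};\ t_0\le T\big].\tag{8}$$
To see this, let $t_1$ be the first such $t$. The left side equals $\mathbb E[w_{t_1}(\phi);t_1\le T]$, and $w_{t_1}(\phi)=\min\{w_{t_1}(\phi),Y_{t_1}\}$. The minimum of the two martingales is a nonnegative supermartingale, so optional stopping gives (8).

*Pruning.* Fix $\theta\le1/K$. Start with $G$ containing all edges and with all pairs $(v,m)$ *open*. In round $t$, while some open pair $(v,m)$ is not supplied under $w_t$, take the first such pair in a fixed order and do the following:

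1. Close the pair permanently.
2. *Charge* to it all edges of the current $G$ at $v$.
3. If $m=1$, delete those edges from $G$.

When this ends, every open pair is supplied and $G$ is stable.

Call $\phi$ *bad* if one of the following holds in some round $t\le T$:

- (i) $|\phi|<r$ and $w_t(\phi)<hW_t(\phi)$.
- (ii) $|\phi|=r$ and $w_t(\phi)<h\kappa_t(\phi)$.
- (iii) $\phi=uv$ has been charged to $(v,m)$ in round $t$ or earlier, and $w_t(\phi)<h(W_t(v)+mW_t(u))$.

If $\phi$ is not bad, Lemma 6 applies to it in every round. Patterns of size below $r$ satisfy (a). A deleted edge was charged to a pair with $m=1$, so it also satisfies (a). A surviving edge has been charged to every closed pair at its endpoints, so it satisfies (b).

*The probability that $\phi^*$ is bad.* A pattern in $\Phi$ meets at most $r^2KD$ patterns of size below $r$. It meets both endpoints of at most $r^2K^2D$ edges. By (8) with $t_0=1$, the probability that $\phi^*$ satisfies (i) or (ii) is at most
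$$2r^2K^2Dh\le2r^2K\theta.$$

For (iii), fix $(v,m)$ and let $t_0$ be its closing round. Apply (8) to each edge, starting from $t_0$ if the edge is charged to $(v,m)$ and from infinity otherwise. The minima in (8) are exactly the terms of (4) at the moment of closing, and (4) fails at that moment. So the total probability is at most
$$\theta_v\,\mathbb E[W_{t_0}(v);\ t_0\le T]\le\theta_vW_1(v).$$
Each agent is covered by $K$ right nodes and at most $KD$ left nodes. Hence $\sum_v\theta_vW_1(v)\le2rK\theta$. Summing over $m\in\mathcal M$, we find that $\phi^*$ is bad with probability at most $C\iota K\theta$.

*Conclusion.* Since $1/\sqrt h=\sqrt{D\Lambda}/\theta$, we have shown that
$$\mathbb P\big(V^*>C\iota^6\sqrt D/\theta\big)\le C\iota K\theta.$$
This is trivially true for $\theta>1/K$ as well. Therefore $\sup_xx\,\mathbb P(V^*>x)\le C\iota^7K\sqrt D$. Lemma 2 now bounds the value of the game by $C\iota^{17/2}K\sqrt{DT}$, and $K^2D=K^rN^{r-2}$. ∎

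### C.2 Lower bound

In the rest of the paper, $n$ denotes a number of agents. Put $S_k=\sum_{j=1}^k1/j$, with $S_0=0$.

**Theorem 2.** *Let $r\le n\le N$, $M=\binom nr(K-1)^r$ and $0<\Delta\le1/(4S_n)$. There is a constant $c_0\in(0,1/2]$, depending only on $r$, such that for every strategy some i.i.d. loss sequence satisfies one of the following:*

*(a) $\mathbb ER_T(\phi)\ge c_0\min\{\Delta T,M/\Delta\}/n$ for a pattern of size $1$;*

*(b) $\mathbb ER_T(\phi)\ge\Delta T/2$ for a pattern of size $r$.*

*Consequently, $\mathcal R_r^\star\ge c\min\{\sqrt{K^rn^{r-2}T},\ T/(n\log n)\}$.*

*Proof.* Label the operations $0,\dots,K-1$. Let $|a|$ count the nonzero operations among the first $n$ agents, and let $X$ count the rounds with $|a_t|\ge1$. Given a mean function $f$, use the losses $\mathcal L_t(a)=\mathbf 1\{U_t\le f(a)\}$, with the $U_t$ independent and uniform on $[0,1]$.

First take $f_0(a)=\frac12+\Delta S_{|a|}$. Resetting one of the $|a|$ counted operations to $0$ lowers the mean by $\Delta/|a|$. The expected regrets against the $n$ resets therefore sum to $\Delta\,\mathbb E_0X$. If (a) fails for $f_0$, then
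$$\mathbb E_0X\le c_0\min\{T,M/\Delta^2\}.$$

There are $M$ patterns $\phi$ that give nonzero operations to exactly $r$ of the first $n$ agents. Let $Z_\phi$ be the set of architectures that agree with $\phi0$ on the first $n$ agents. These sets are disjoint and lie in $\{|a|\ge1\}$. So, under $f_0$, some $Z_\phi$ is visited at most $c_0/\Delta^2$ times in expectation.

Let $f_\phi=\frac12-\Delta$ on this set and $f_\phi=f_0$ elsewhere. All means lie in $[1/4,3/4]$, and $|f_0-f_\phi|\le(r+1)\Delta$. By the chain rule, the divergence of the law of the history under $f_0$ from its law under $f_\phi$ is at most $6(r+1)^2c_0$. For small enough $c_0$, Pinsker's inequality gives
$$\mathbb E_\phi X\le T\big(c_0+(r+1)\sqrt{3c_0}\big)\le\frac T{2(r+1)}.$$
The difference $f_\phi(a)-f_\phi(\phi a)$ equals $\Delta$ if $|a|=0$ and is at least $-r\Delta$ otherwise. Hence
$$\mathbb E_\phi R_T(\phi)\ge\Delta\big(T-(r+1)\mathbb E_\phi X\big)\ge\Delta T/2,$$
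which is (b).

For the last assertion, take $\Delta=\min\{\sqrt{M/T},1/(4S_n)\}$. Both alternatives then give regret at least $c_0\Delta T/n$. It remains to use $M\ge(nK/2r)^r$. ∎

### C.3 Individual regret against coalition regret

**Theorem 3.** *Let $T\ge(KN)^{2r}$, $Q=K^rN^{r-1}T$ and $\sqrt{KT}\le\rho\le\sqrt{Q/N}$.*

*(a) Some strategy $\pi$ has $\mathcal R_1(\pi)\le C\iota^4\rho$ and $\mathcal R_r(\pi)\le C\iota^4Q/\rho$.*

*(b) If $\rho\le c\sqrt{Q/N}$, every strategy with $\mathcal R_1(\pi)\le\rho$ has $\mathcal R_r(\pi)\ge cQ/\rho$.*

*Proof.* (a) Use Appendix A with $b_\phi=0$ for $|\phi|=1$ and $b_\phi=Q/\rho$ otherwise. Let $\alpha=\mathbb P(|\hat\phi|>1)$. For any $\Psi\subseteq\Phi$, Lemma 3 and (8) give
$$\mathbb P(\phi^*\in\Psi,\ V^*>x)\le\min\Big\{\mathbb P(\phi^*\in\Psi),\ \frac{J+1}{x^2}\sum_{\phi\in\Psi}W_1(\phi)\Big\}.$$
The sum is at most $rK$ for the patterns of size one, and at most $r^2K^rN^{r-1}$ for the others. Bound each minimum by the geometric mean of its two terms and apply Lemma 2. The expected payoff is at most
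$$C\iota^2\Big(\sqrt{KT}+\sqrt{(\alpha+1/T)Q}\Big)-\frac{\alpha Q}\rho\le C\iota^4\rho,$$
where we maximised over $\alpha$ and used $Q/T\le T$. So the value of the game is at most $C\iota^4\rho$. Its optimal strategy satisfies both bounds, because $\rho\le Q/\rho$.

(b) Apply Theorem 2 with $n=N$ and $\Delta=c_0M/(2N\rho)$. This choice is admissible, since $M\le(KN)^r\le\rho$. For small enough $c$ we have $\Delta^2\ge M/T$. Alternative (a) of Theorem 2 would then give $\mathcal R_1(\pi)\ge2\rho$, which is excluded. Hence $\mathcal R_r(\pi)\ge\Delta T/2\ge cQ/\rho$. ∎
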